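\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\CS}{\textsc{Clique}-\textsc{Sum}}
\newcommand{\CN}{\textsc{Clique}-\textsc{Num}}
\renewcommand{\P}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}

\begin{document}

\title{Minimum total movement to a clique is NP-hard to approximate within $2-\epsilon$ on perfect graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \CS{} problem, $k$ pebbles lying on an $n$-vertex graph must be moved onto a clique while travelling the least possible total distance. Bil\`o, Gual\`a, Leucci and Proietti gave a $2$-approximation algorithm, together with lower bounds inherited from vertex cover. These bounds say nothing about perfect graphs, where minimizing the \emph{number} of moved pebbles takes polynomial time. We show that the factor $2$ is nevertheless optimal on perfect graphs, unless $\P=\NP$. For every $\epsilon\in(0,1)$, it is \NP-hard to achieve ratio $2-\epsilon$ on weakly chordal graphs, and ratio $2-2^{-\log^{1-\epsilon}n}$ on unipolar graphs. Under the randomized Exponential Time Hypothesis, even ratio $2-(\log^5 k)/k$ cannot be achieved in polynomial time on unipolar graphs. This last bound is tight up to the exponent of the logarithm, since we give an algorithm with ratio $2-\Omega((\log k)/k)$ for these graphs.
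\end{abstract}

\section{Introduction}

Suppose that some mobile devices are scattered over a network, and that they must regroup so that any two of them can communicate directly. Each step consumes energy, so a central planner looks for the cheapest way of doing this. If the network is a graph $G$ and the devices are \emph{pebbles} on its vertices, the task is to move the pebbles onto a clique of $G$. The problem is called \CS{} when the cost is the total distance travelled, and \CN{} when it is the number of pebbles that move.

Both problems were studied by Bil\`o, Gual\`a, Leucci and Proietti~\cite{BGLP}. They proved that both are $2$-approximable, and that both are at least as hard to approximate as minimum vertex cover. They also solved \CN{} exactly whenever a maximum-weight clique can be computed in polynomial time, as is the case on perfect graphs~\cite{GLS}. This suggests that vertex cover is the only obstacle, and that \CS{} should become easier once it is removed. In this paper we ask how much the ratio $2$ can be improved on perfect graphs, and we find that almost no improvement is possible.

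\paragraph{Related work.}
Centralized movement problems were introduced by Demaine et al.~\cite{Demaine}. More recently, similar questions have been studied under the name of \emph{solution discovery}, mostly from the viewpoint of parameterized complexity~\cite{Fellows,Grobler}.

To our knowledge, all previous inapproximability results for \CS{} come from the reduction in~\cite{BGLP}. It excludes ratios below $10\sqrt5-21$ unless $\P=\NP$~\cite{DSvc}, and constant ratios below $2$ under the unique games conjecture~\cite{KR}. A recent preprint~\cite{OpenAI} obtains the latter bound for vertex cover assuming only $\P\ne\NP$, and this carries over to \CS{} on general graphs. The reduction has two limits. Its instances are easy whenever they are perfect, and they can always be approximated within $2-\Omega(1/\sqrt{\log k})$ by the algorithm of Karakostas~\cite{Karakostas}. On perfect graphs, the closest results we know of concern other problems: the \NP-completeness of dominating clique on weakly chordal graphs~\cite{BK}, and the hardness of finding a clique with the most colours in a vertex-coloured graph of a restricted class~\cite{IMTP}.

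Our proofs borrow several ideas. The covering problem of Section~\ref{sec:uni} is a form of red-blue set cover~\cite{CDKM} with penalties~\cite{Miettinen}, and we derive its \NP-hardness gap by the usual decoding of lists of values (see~\cite{DSlc}). The bound in terms of $k$ uses birthday repetition~\cite{AIM}, in a block version like that of~\cite{BPR}. It also uses a sampling argument from property testing~\cite{AS}, and a random encoding in the spirit of gap amplification by dispersers~\cite{Umans}. The recursion of Section~\ref{sec:wc} is inspired by the one of Halperin and Krauthgamer for group Steiner tree~\cite{HK}.

\paragraph{Our results.}
We first consider \emph{unipolar} graphs, a class of perfect graphs that slightly extends split graphs. We prove that approximating \CS{} on them within $2-2^{-\log^{1-\epsilon}n}$ is \NP-hard. Then, assuming the randomized Exponential Time Hypothesis (rETH), we exclude the ratio $2-(\log^5k)/k$, and also the guarantee $2c^*-\log^5c^*$, where $c^*$ is the optimum. Even on general graphs, these bounds are stronger than any that the reduction from vertex cover can give.

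Next, we turn to \emph{weakly chordal} graphs, and we prove that every constant ratio below $2$ is \NP-hard to achieve. In contrast, \CS{} is easy on chordal graphs, and hence on split graphs: they have at most $n$ maximal cliques, and one can try them all.

Finally, we show how close the lower bounds are to the truth. A small change to the algorithm of~\cite{BGLP} gives ratio $2-C/k$ on all graphs, for any constant $C\le k$. On unipolar graphs we obtain ratio $2-\Omega((\log k)/k)$. Thus, under rETH, the best polynomial-time ratio on unipolar graphs is $2-(\log k)^{\Theta(1)}/k$.

Section~\ref{sec:def} fixes the notation. Sections~\ref{sec:uni} and~\ref{sec:wc} contain the lower bounds, Section~\ref{sec:apx} the algorithms, and Section~\ref{sec:concl} some open questions. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\scriptsize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
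\hline
Graphs & Achievable & Excluded if $\P\neq\NP$ & Excluded under rETH\\ \hline
General, previously & $2$ \cite{BGLP} & $2-\epsilon$ \cite{BGLP,OpenAI} & \\ \hline
General, perfect & {\boldmath$2-C/k$} & {\boldmath$2-2^{-\log^{1-\epsilon}n}$} & {\boldmath$2-(\log^5k)/k$}\\ \hline
Unipolar & {\boldmath$2-\Omega((\log k)/k)$} & {\boldmath$2-2^{-\log^{1-\epsilon}n}$} & {\boldmath$2-(\log^5k)/k$}\\ \hline
Weakly chordal & {\boldmath$2-C/k$} & {\boldmath$2-\epsilon$} & \\ \hline
\end{tabular}
\medskip
\caption{Polynomial-time approximation ratios for \CS{}, with new results in bold. Here $C\le k$ and $\epsilon\in(0,1)$ are arbitrary constants.}
\label{tab}
\end{table}

\section{Formal definitions}
\label{sec:def}

An instance of \CS{} consists of a connected undirected graph $G$ on $n$ vertices, a set $P$ of $k$ pebbles, and a start vertex $\sigma(p)$ for each $p\in P$. A solution is a map $\mu:P\to V(G)$ whose image $\mu[P]$ is a clique. Several pebbles may share a vertex. The measure of $\mu$ is
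\[
c(\mu)=\sum_{p\in P}d_G(\sigma(p),\mu(p)),
\]
where $d_G$ is the distance in $G$, and $c^*$ is the minimum measure of a solution. In all our hard instances the start vertices are distinct. We write $N_G[v]$ for the closed neighbourhood of $v$, and $\log$ for the binary logarithm.

A vertex is \emph{simplicial} if its neighbours form a clique. We use three classes of perfect graphs:
\begin{description}
\item[\emph{Unipolar graphs:}] the vertices can be partitioned into a \emph{central clique} and some \emph{side cliques}, with no edge between different side cliques. Such a partition can be found in polynomial time~\cite{MY}.
\item[\emph{Weakly chordal graphs:}] neither the graph nor its complement has an induced cycle of length at least $5$~\cite{Hayward}.
\item[\emph{Cographs:}] there is no induced path on four vertices. This class is closed under disjoint union, complete join, and substitution of a cograph for a vertex.
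\end{description}

The hypothesis rETH states that, for some $\alpha>0$, no bounded-error randomized algorithm solves \textsc{3-Sat} on $\nu$ variables in time $O(2^{\alpha\nu})$. By the sparsification lemma~\cite{IPZ}, it excludes time $2^{o(N_0)}$ on formulas with $N_0$ clauses.

\section{Hardness of \CS{} on unipolar graphs}
\label{sec:uni}

In this section we express a covering problem as an instance of \CS{}, and then we create two different gaps for it.

\subsection{From red-blue systems to pebbles}

A \emph{red-blue system} consists of a set $R$ of at least two red elements, a set $B$ of $m$ blue elements, and, for each $b\in B$, a non-empty family of subsets of $R$, called the \emph{options} of $b$. A set $X\subseteq R$ \emph{serves} $b$ if it includes an option of $b$. Let $s(X)$ be the number of blue elements served by $X$. The \emph{gain} of the system is
\[
g=\max_{X\subseteq R}\,\bigl(s(X)-|X|\bigr).
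\]
Notice that $0\le g\le m$, and that the maximum is attained with $|X|\le m$.

\begin{lemma}
\label{lem:rb}
From a red-blue system one can build in polynomial time an instance of \CS{} on a unipolar graph with $k=|R|+m$ and $c^*=2m-g$.
\end{lemma}
\begin{proof}
We construct $G$ as follows:
\begin{itemize}
\item The central clique consists of a vertex $u$ and of a vertex $(b,T)$ for every $b\in B$ and every option $T$ of $b$.
\item The set $R$ is a side clique. We join $u$ to all of $R$, and $(b,T)$ to all of $R\setminus T$.
\item Each $b\in B$ is a side clique by itself, and is joined to the vertices $(b,T)$.
\end{itemize}
This graph is connected and unipolar. We put one pebble on each vertex of $R\cup B$.

Given $X\subseteq R$, leave the pebbles of $R\setminus X$ where they are. Move the pebble of each served $b$ to a vertex $(b,T)$ with $T\subseteq X$, and send all the other pebbles to $u$. The end vertices form a clique, and the measure is $|X|+s(X)+2(m-s(X))$. Hence $c^*\le 2m-g$.

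Conversely, let $\mu$ be a solution and let $U=\mu[P]$. If $U$ contains some $b\in B$, then $U\subseteq N_G[b]$. In this case all the pebbles of $R$ move, and each pebble of $B\setminus\{b\}$ travels at least $2$, so $c(\mu)\ge|R|+2(m-1)\ge 2m$.

Otherwise, let $X=R\setminus U$. Every pebble of $X\cup B$ moves. The pebble of $b$ travels only $1$ if $U$ contains some $(b,T)$. Since $U$ is a clique, this requires $T\subseteq X$, so that $X$ serves $b$. Therefore $c(\mu)\ge|X|+2m-s(X)\ge 2m-g$.
\qed\end{proof}

To approach the factor $2$, we thus need systems whose gain is either almost $m$ or almost $0$.

\subsection{A lower bound in terms of the number of vertices}

We use the following low-error PCP theorem.

\begin{theorem}[\cite{DFKRS}]
\label{thm:dfkrs}
For every $\beta\in(0,1)$ there is a constant $q$ for which the following is \NP-hard. Given $N$ constraints, each on at most $q$ variables over an alphabet of size at most $N$, distinguish the case where all of them can be satisfied from the case where no assignment satisfies more than a fraction $\delta=2^{-\log^\beta N}$ of them.
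\end{theorem}

\begin{theorem}
\label{thm:np}
For every $\epsilon\in(0,1)$, it is \NP-hard to approximate \CS{} on unipolar graphs within $2-2^{-\log^{1-\epsilon}n}$.
\end{theorem}
\begin{proof}
Take an instance of Theorem~\ref{thm:dfkrs} with $\beta=1-\epsilon/2$. We may assume that $N$ is large and that each single constraint is satisfiable. Let $W=\lfloor\delta^{-1/(2q+1)}\rfloor$, and let $\deg(x)$ be the number of constraints that contain the variable $x$.

For each variable $x$ and value $a$, create a set $R_{x,a}$ of $\deg(x)$ new red elements. For each constraint, create $W$ blue elements, so that $m=WN$. Each of them has one option for every assignment $(a_x)_x$ to the variables of the constraint that satisfies it, namely $\bigcup_xR_{x,a_x}$.

An assignment satisfying all the constraints gives a set of $\sum_x\deg(x)\le qN$ red elements that serves all of $B$. In this case Lemma~\ref{lem:rb} yields $c^*\le(W+q)N$.

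Now suppose that no assignment satisfies more than $\delta N$ constraints. Fix $X\subseteq R$ with $|X|\le m$, and let $L_x=\{a:R_{x,a}\subseteq X\}$. As $\sum_x\deg(x)|L_x|\le WN$, at most $N/W$ constraints contain a variable with $|L_x|>W^2$. Give each $x$ an independent uniform value from $L_x$, or an arbitrary value if $L_x=\emptyset$. Any other constraint whose blue elements are served is then satisfied with probability at least $W^{-2q}$. There are therefore at most $\delta NW^{2q}\le N/W$ such constraints. It follows that $s(X)\le 2N$, and hence $c^*\ge(2W-2)N$.

The ratio between the two bounds on $c^*$ is at least $2-(2q+2)/W$. Since $n=N^{O(1)}$ and $\log W=\Omega(\log^{1-\epsilon/2}N)$, this exceeds $2-2^{-\log^{1-\epsilon}n}$ for large $N$.
\qed\end{proof}

\subsection{A lower bound in terms of the number of pebbles}

In Lemma~\ref{lem:rb} the options carry no pebbles, so they may greatly outnumber the red and blue elements. We exploit this to build systems in which either a polylogarithmic number of red elements serves all of $B$, or the gain is exactly $0$. We start from the quasi-linear PCP theorem, combined with the standard reduction to bounded occurrences.

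\begin{theorem}[\cite{BS,Dinur,PY}]
\label{thm:pcp}
There are constants $\gamma>0$ and $\Delta$, and a polynomial-time reduction that maps a 3-CNF formula with $N_0$ clauses to a 3-CNF formula $\varphi$ with $N\le N_0\log^{O(1)}N_0$ clauses, in which each variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least $\gamma N$ clauses of $\varphi$.
\end{theorem}

Let $\varphi$ be such a formula, and let $a=\lceil\sqrt N\rceil$. Partition its clauses into at most $a$ \emph{groups} of at most $a$ clauses each. Every variable shares a group with fewer than $3\Delta a$ other variables. A greedy colouring therefore partitions the variables into at most $3\Delta a$ \emph{classes}, so that a group and a class have at most one variable in common. In particular, a class has at most $a$ variables. Let $I$ be the set of groups and $J$ the set of classes.

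A \emph{label} of a group is an assignment to its variables that satisfies its clauses. A label of a class is any assignment to its variables. We assume that every group has a label, as otherwise we already know that $\varphi$ is unsatisfiable. Let $\Lambda$ be the disjoint union of all the sets of labels, so that $|\Lambda|=2^{O(\sqrt N)}$. Two labels \emph{conflict} if they disagree on some variable. Set $\eta=\gamma/(12\Delta^2)$.

\begin{lemma}
\label{lem:dense}
If $\varphi$ is unsatisfiable then, however one label is chosen for each group and each class, at least $\eta|I||J|$ pairs $(i,j)\in I\times J$ have conflicting labels.
\end{lemma}
\begin{proof}
The labels of the classes form an assignment, which falsifies at least $\gamma N$ clauses. Each of these clauses has a variable on which the assignment disagrees with the label of its group, and this gives a conflicting pair. A pair shares at most one variable, so it arises from at most $\Delta$ clauses. Hence there are at least $\gamma N/\Delta$ conflicting pairs, while $|I||J|\le3\Delta a^2\le12\Delta N$.
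\qed\end{proof}

A \emph{test} of length $t$ is a sequence $(i_1,j_1),\dots,(i_t,j_t)$ of pairs from $I\times J$. An \emph{answer} to it is a choice of labels for its $2t$ entries, no two of which conflict. The next lemma shows that a small stock of labels answers very few tests.

\begin{lemma}
\label{lem:sample}
There is a constant $C_0$ such that the following holds for all large $m$ and for $t=\lceil C_0\log^2m\rceil$. If $\varphi$ is unsatisfiable and $\mathcal L\subseteq\Lambda$ has size at most $m$, then a uniformly random test of length $t$ has an answer within $\mathcal L$ with probability at most $m^{-3}$.
\end{lemma}
\begin{proof}
Let $S\subseteq\mathcal L$ be a set of labels of classes, and let $S_j$ consist of those that belong to class $j$. Define
\[
\Phi(S)=\frac1{|J|}\sum_{j\in J}\ln(1+|S_j|),\qquad\text{so that}\quad 0\le\Phi(S)\le\ln(1+m).
\]
For a label $\lambda$ of a group, let $S^\lambda$ be the set of labels in $S$ that do not conflict with $\lambda$. Call a pair $(i,j)$ \emph{tight for $S$} if $S_j=\emptyset$, or if $\Phi(S^\lambda)\le\Phi(S)-\eta/8$ for every label $\lambda$ of group $i$.

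We claim that, for every $S$, at least a fraction $\eta/4$ of the pairs is tight. This is clear if $S_j=\emptyset$ for at least $\eta|J|/2$ classes, so assume the contrary. Let $\theta_j(\lambda)$ be the fraction of $S_j$ that conflicts with $\lambda$, with $\theta_j(\lambda)=0$ if $S_j=\emptyset$. Let $\theta(\lambda)\in[0,1]$ be its average over $j\in J$.

Give each group $i$ a label $\lambda_i$ that minimizes $\theta$. Give each class $j$ a uniform label from $S_j$, or any of its labels if $S_j=\emptyset$. Taking expectations in Lemma~\ref{lem:dense}, we see that the average of $\theta(\lambda_i)$ over $i\in I$ is at least $\eta/2$. Thus, for at least $\eta|I|/4$ groups, every label $\lambda$ of the group has $\theta(\lambda)\ge\eta/4$. For $x\ge1$ and $\vartheta\in[0,1]$ we have
\[
\ln(1+x)-\ln\bigl(1+(1-\vartheta)x\bigr)\ge\frac{\vartheta x}{1+x}\ge\frac\vartheta2 .
\]
Hence $\Phi(S)-\Phi(S^\lambda)\ge\theta(\lambda)/2$, which proves the claim.

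Now take a test and an answer to it within $\mathcal L$. Initialize $S$ to the set of all labels of classes in $\mathcal L$, and scan the positions $h=1,\dots,t$. Whenever $(i_h,j_h)$ is tight for the current $S$, write down $(h,\lambda)$, where $\lambda$ is the label that the answer gives to $i_h$, and replace $S$ by $S^\lambda$. The labels that the answer gives to the classes are never removed, so $S_{j_h}$ is never empty. Each entry written down therefore lowers $\Phi$ by at least $\eta/8$, and the resulting \emph{record} has at most $r=\lceil8\ln(1+m)/\eta\rceil$ entries.

There are at most $(tm+1)^r$ possible records. A fixed record determines the set $S$ at every position, without reference to the test. It can arise from a test only if the pair at each unrecorded position is not tight for the corresponding $S$. Since the pairs are independent, the probability in the statement is at most
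\[
(tm+1)^r\,(1-\eta/4)^{t-r}.
\]
For large $m$ we have $2r\le t\le m$. The first factor is then $2^{O(\log^2m)}$, with a constant that depends only on $\eta$, and the second is at most $e^{-\eta t/8}$. The lemma follows by taking $C_0$ large enough.
\qed\end{proof}

We can now prove the main result of this subsection.

\begin{theorem}
\label{thm:eth}
Under rETH, no polynomial-time algorithm approximates \CS{} on unipolar graphs within $2-(\log^5k)/k$ for all large $k$. Likewise, none guarantees measure at most $2c^*-\log^5c^*$ for all large $c^*$.
\end{theorem}
\begin{proof}
We may assume that $N$ is large. Let $m=2^{\lceil N^{0.22}\rceil}$, let $t=O(N^{0.44})$ be as in Lemma~\ref{lem:sample}, and let $D=\lceil\log(m^2|\Lambda|)\rceil=O(\sqrt N)$. We build a system with $2m$ red and $m$ blue elements, making all random choices independently:
\begin{itemize}
\item For each $\lambda\in\Lambda$, draw $D$ uniform elements of $R$, and let $Z_\lambda$ be the set they form.
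\item For each $b\in B$, draw a uniform test of length $t$. Every answer to it gives an option of $b$, namely the union of the sets $Z_\lambda$ over the labels of the answer. The set $R$ is also an option of $b$.
\end{itemize}
Lemma~\ref{lem:rb} turns this into an instance with $k=3m$ and $c^*\ge m$. There are at most $m(|\Lambda|^{2t}+1)$ options, so the construction takes time $2^{O(N^{0.94})}$.

Suppose that $\varphi$ is satisfiable. A satisfying assignment induces $|I|+|J|$ labels with no conflicts, and the union of their sets $Z_\lambda$ serves all of $B$. Hence
\begin{equation}
\label{eq:yes}
c^*\le m+(|I|+|J|)D=m+O(N)=m+o(\log^5m).
\end{equation}

Suppose now that $\varphi$ is unsatisfiable. For a set $X\subseteq R$ of size $x\le m$, let $\mathcal L(X)=\{\lambda:Z_\lambda\subseteq X\}$. Each label belongs to $\mathcal L(X)$ independently, with probability at most $2^{-D}$. Thus
\[
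\Pr\bigl[\,|\mathcal L(X)|>x\,\bigr]\le\bigl(|\Lambda|2^{-D}\bigr)^{x+1}\le m^{-2(x+1)}.
\]
The sum of these bounds over all $X$ is at most
\begin{equation}
\label{eq:union}
\sum_{x\ge0}(2m)^x\,m^{-2(x+1)}\le 2/m^2 .
\end{equation}
So, except with probability $2/m^2$, we have $|\mathcal L(X)|\le m$ whenever $|X|\le m$. Fix sets $Z_\lambda$ with this property.

A set $X$ of size $x\le m$ serves $b$ exactly when the test of $b$ has an answer within $\mathcal L(X)$. By Lemma~\ref{lem:sample} this has probability at most $m^{-3}$, independently for each $b$. Therefore $\Pr[s(X)>x]\le(m\cdot m^{-3})^{x+1}$, and~\eqref{eq:union} applies again. Altogether, with probability at least $1-4/m^2$ we have $g=0$, that is, $c^*=2m$.

By~\eqref{eq:yes}, an algorithm with either of the stated guarantees returns a solution of measure less than $2m$ when $\varphi$ is satisfiable. It would thus decide \textsc{3-Sat} with bounded error in time $2^{O(N^{0.94})}=2^{o(N_0)}$, against rETH.
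\qed\end{proof}

\section{Hardness of \CS{} on weakly chordal graphs}
\label{sec:wc}

The complements of the graphs built above may contain long induced cycles, which alternate between options and red elements. For weakly chordal graphs we therefore use another construction. We build a vertex-coloured cograph whose colour classes are cliques, and in which either some clique meets all the colours or every clique meets very few. We rely on the hardness of label cover.

\begin{theorem}[\cite{ALMSS,Raz}]
\label{thm:lc}
For every $\eta>0$ there is a constant $q$ for which the following is \NP-hard. We are given a bipartite graph $(V_1\cup V_2,E)$ and a map $\pi_e:\mathbb Z_q\to\mathbb Z_q$ for each edge $e=(v,w)\in V_1\times V_2$. A labelling $f$ of the vertices satisfies $e$ if $\pi_e(f(v))=f(w)$. We must distinguish the case where some labelling satisfies all the edges from the case where none satisfies more than $\eta|E|$.
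\end{theorem}

We call these two kinds of instances \emph{positive} and \emph{negative}. Fix an integer $L\ge2$ and let $\eta=1/(2L)$. We may assume that $q>L+1$, since we can add labels that copy an existing label on $V_1$ and have no preimage on $V_2$.

A \emph{slot} is a pair $(w,i)\in(V_1\cup V_2)\times\mathbb Z_q$, and the \emph{literal} $(w,i,a)$ asserts that this slot has value $a\in\mathbb Z_q$. There is a colour $(e,b,j)$ for each edge $e=(v,w)$ and all $b,j\in\mathbb Z_q$. Its literals are
\[
(v,a+j,a)\ \text{ for } a\in\pi_e^{-1}(b),\qquad\text{and}\qquad(w,a+j,a)\ \text{ for } a\ne b.
\]
For each colour and each of its literals, the graph $H$ has one vertex of that colour. Two vertices are adjacent unless their literals give different values to the same slot.

The graph $H$ is the complete join, over at least two slots, of disjoint unions of cliques. It is thus a connected cograph. The literals of one colour concern distinct slots, so each colour class is a non-empty clique.

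An assignment of values to all the slots defines a \emph{full} clique, made of the vertices whose literals are true. Every clique is contained in a full one. Given $\ell$ full cliques, possibly with repetitions, the \emph{load} $y_\chi$ of a colour $\chi$ is the number of their vertices of colour $\chi$, counted with multiplicity.

\begin{lemma}
\label{lem:load}
For any $\ell$ full cliques, the average load of a colour is $\ell$. In a positive instance, some clique meets all the colours. In a negative instance, if $1\le\ell\le L$, at least a fraction $\delta=1/(2q^2)$ of the colours has load different from $\ell$.
\end{lemma}
\begin{proof}
Consider one assignment and an edge $e=(v,w)$. A slot $(v,i)$ of value $a$ contributes to the single colour $(e,\pi_e(a),i-a)$ of $e$. A slot $(w,i)$ of value $a$ contributes to the $q-1$ colours $(e,b,i-a)$ with $b\ne a$. The $q^2$ colours of $e$ thus receive $q+q(q-1)=q^2$ in total, which proves the first claim.

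If $f$ satisfies all the edges, give the value $f(w)$ to every slot $(w,i)$. The colour $(e,b,j)$ is then met through $v$ if $b=f(w)$, and through $w$ otherwise.

For the last claim, call an edge \emph{balanced} if all its colours have load $\ell$. For any vertex $w$, let $z_{w,j}(a)$ be the number of the $\ell$ assignments in which $(w,a+j)$ has value $a$. Let $z_{w,j}=\sum_az_{w,j}(a)$, and notice that $\sum_jz_{w,j}=q\ell$. If $e=(v,w)$ is balanced, then for all $b$ and $j$
\begin{equation}
\label{eq:load}
\sum_{a\in\pi_e^{-1}(b)}z_{v,j}(a)+z_{w,j}-z_{w,j}(b)=\ell .
\end{equation}
Summing over $b$ gives $z_{v,j}+(q-1)z_{w,j}=q\ell$. As $q>\ell+1$, we have $(q-1)(\ell+1)>q\ell$, and so $z_{w,j}\le\ell$ for all $j$. Hence $z_{w,j}=z_{v,j}=\ell$ for all $j$. For $j=0$, equation~\eqref{eq:load} now reads $\sum_{a\in\pi_e^{-1}(b)}z_{v,0}(a)=z_{w,0}(b)$.

Independently give each vertex $w$ with $z_{w,0}=\ell$ the label $a$ with probability $z_{w,0}(a)/\ell$, and label the other vertices arbitrarily. If $e=(v,w)$ is balanced and $v$ receives $a$, then $z_{w,0}(\pi_e(a))\ge1$. So $e$ is satisfied with probability at least $1/\ell$. In a negative instance there are therefore at most $\ell\eta|E|\le|E|/2$ balanced edges. Each other edge has, among its $q^2$ colours, one of load different from $\ell$.
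\qed\end{proof}

We amplify this small irregularity by substitution. Let $H_0$ be a single vertex with a single colour. The vertices of $H_h$ are the pairs $(x,x')\in V(H)\times V(H_{h-1})$, and the colour of a pair is the pair of its colours. Vertices $(x,x')$ and $(y,y')$ are adjacent if $x,y$ are adjacent in $H$, or if $x=y$ and $x',y'$ are adjacent in $H_{h-1}$.

By induction, $H_h$ is a connected cograph whose colour classes are non-empty cliques. In a positive instance, some clique of $H_h$ meets all the colours, since a product of cliques is a clique.

\begin{lemma}
\label{lem:power}
Let $\rho=1-\delta/(18L^2)$. In a negative instance, for all $h,\ell\ge0$, the union of $\ell$ cliques of $H_h$ meets at most a fraction $\ell/L+\rho^h\sqrt\ell$ of the colours.
\end{lemma}
\begin{proof}
We use induction on $h$. The cases $h=0$, $\ell=0$ and $\ell>L$ are immediate. Otherwise, project each of the $\ell$ cliques on the first coordinate, extend the projections to full cliques of $H$, and let $y_\chi$ be the resulting loads. Write $\mathbb E$ for the average over the colours $\chi$ of $H$.

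If $y_\chi\ne\ell$, then $|\sqrt{y_\chi}-\sqrt\ell|\ge\sqrt{\ell+1}-\sqrt\ell\ge1/(3\sqrt\ell)$. Since $\mathbb E\,y_\chi=\ell$, Lemma~\ref{lem:load} gives
\[
\mathbb E\sqrt{y_\chi}=\sqrt\ell-\frac{\mathbb E\,(\sqrt{y_\chi}-\sqrt\ell)^2}{2\sqrt\ell}\le\sqrt\ell\Bigl(1-\frac{\delta}{18\ell^2}\Bigr)\le\rho\sqrt\ell .
\]
Within one clique of $H_h$, the vertices with a given first coordinate form a clique of $H_{h-1}$. Hence the colours $(\chi,\chi')$ that are met, for a fixed $\chi$, come from at most $y_\chi$ cliques of $H_{h-1}$. By induction, the fraction of colours met is at most $\mathbb E\,[\,y_\chi/L+\rho^{h-1}\sqrt{y_\chi}\,]\le\ell/L+\rho^h\sqrt\ell$.
\qed\end{proof}

\begin{theorem}
\label{thm:wc}
For every $\epsilon\in(0,1)$, it is \NP-hard to approximate \CS{} on weakly chordal graphs within $2-\epsilon$.
\end{theorem}
\begin{proof}
Choose $L>2/\epsilon$ and a constant $h\ge1$ with $\rho^h\le1/L$. Obtain $G$ from $H_h$ by adding, for each colour, a new vertex adjacent exactly to the vertices of that colour. Put one pebble on each new vertex, and notice that $k\ge q^2\ge L$. The graph $G$ is connected and has polynomial size.

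The new vertices are simplicial. A cycle of length at least $5$ has no simplicial vertex and has an induced path on four vertices, and the same holds for its complement. An induced copy of either would thus lie in the cograph $H_h$, which is impossible. So $G$ is weakly chordal.

In a positive instance, every pebble reaches in one step a clique that meets all the colours, so $c^*\le k$. Consider a solution $\mu$ of a negative instance. If $\mu[P]\subseteq V(H_h)$, then $\mu[P]$ meets at most $2k/L$ colours by Lemma~\ref{lem:power}. All the pebbles move, and those of the other colours travel at least $2$. Hence $c(\mu)\ge(2-2/L)k$. If instead $\mu[P]$ contains a new vertex, it lies in the closed neighbourhood of that vertex, and $c(\mu)\ge2(k-1)\ge(2-2/L)k$. In both cases $c(\mu)>(2-\epsilon)k$.
\qed\end{proof}

\section{Approximability of \CS{}}
\label{sec:apx}

We now show which improvements over the factor $2$ are possible. Throughout this section $\mu^*$ is an optimal solution and $z=\min\{c^*,k\}$, so that $\mu^*$ moves at most $z$ pebbles. As in~\cite{BGLP}, we use the fact that sending a pebble to any vertex of $\mu^*[P]$ costs at most one more than it does in $\mu^*$.

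\subsection{General graphs}

Adding partial enumeration to the algorithm of~\cite{BGLP} gives the following.

\begin{theorem}
\label{thm:gen}
For every fixed integer $C\ge1$, a solution of measure at most $c^*+\max\{0,z-C\}$ can be computed in polynomial time. In particular, \CS{} is approximable within $2-C/k$ when $k\ge C$.
\end{theorem}
\begin{proof}
If $\mu^*$ moves fewer than $C$ pebbles, we find an optimal solution by enumeration. Otherwise we guess a set $F$ of $C$ pebbles moved by $\mu^*$, together with their end vertices, and we move them there. Let $K=\mu^*[F]$ and fix $u\in K$.

Let $S$ be the set of pebbles $p\notin F$ for which $K\cup\{\sigma(p)\}$ is a clique. Compute a maximal family of disjoint pairs of pebbles of $S$ whose start vertices are distinct and non-adjacent. Leave the unpaired pebbles of $S$ where they are, and send all the other pebbles outside $F$ to $u$. The end vertices form a clique.

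A pebble outside $F\cup S$ is moved by $\mu^*$, and it costs us at most one more. A pair costs us at most $2$, and $\mu^*$ moves at least one of its members. So we exceed $c^*$ by at most the number of pebbles outside $F$ that $\mu^*$ moves, which is at most $z-C$. In this case the ratio is at most $1+(z-C)/z\le2-C/k$.
\qed\end{proof}

\subsection{Unipolar graphs}

On unipolar graphs we can save a logarithmic term. If $\mu^*$ moves many pebbles that start next to its clique, an exact maximum-weight clique computation already provides the saving. If it moves few of them, then many of its end vertices are of the same type, and we can guess this type.

\begin{theorem}
\label{thm:unialg}
On unipolar graphs, \CS{} is approximable in polynomial time within $2-\Omega((\log k)/k)$. When $c^*\ge1$, the computed solution has measure at most $2c^*-\log c^*+1$.
\end{theorem}
\begin{proof}
Fix a partition of $G$ into a central clique and side cliques, which we call \emph{parts}. The algorithm tries every vertex $u$ and every $y\in N_G[u]$, and returns the best solution found.

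Call a pebble \emph{near} if it starts in $N_G[u]$, and \emph{far} otherwise. For a vertex $x$, let $T(x)$ be the set of near pebbles that start outside $N_G[x]$. Let $Y$ be the set of vertices $x\in N_G[u]$ that lie in the same part as $y$ and have $T(x)=T(y)$. Then $Y\cup\{u\}$ is a clique. Among the cliques that include it, we compute a clique $U$ on which the largest number of pebbles start. This is a maximum-weight clique problem on a perfect graph~\cite{GLS}. We move every pebble to a closest vertex of $U$.

For the analysis, take $u\in\mu^*[P]$ and let $d_p=d_G(\sigma(p),u)$. Let $X$ be the set of near pebbles moved by $\mu^*$, and let $F$ be the set of far pebbles $p$ that travel exactly $d_p-1$ in $\mu^*$. Put $v=|X|$ and $f=|F|$. All the far pebbles move in $\mu^*$, and so
\[
v+f\le z\qquad\text{and}\qquad c^*\ge v+\sum_{p\text{ far}}d_p-f .
\]

The clique $\mu^*[P]$ meets at most two parts, and $T(x)\subseteq X$ for each of its vertices $x$. Hence there is a choice of $y\in\mu^*[P]$ for which at least $f/2^{v+1}$ pebbles of $F$ end in $Y$. For this choice, $T(x)\subseteq X$ for all $x\in Y$. Therefore $Y\cup\{u\}$ forms a clique together with the start vertices of the pebbles that $\mu^*$ does not move.

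Only near pebbles can start in $U$. By the choice of $U$, we thus move at most $v$ near pebbles, each by one step. A far pebble $p$ travels at most $d_p$, and at least $f/2^{v+1}$ far pebbles travel less. Our measure therefore exceeds $c^*$ by at most
\[
f\,(1-2^{-v-1})\le(z-v)(1-2^{-v-1})=z-\tau,\qquad\text{where }\ \tau=v+\frac{z-v}{2^{v+1}} .
\]

If $z=0$ the solution is optimal, so let $z\ge1$. Then $\tau\ge1/2$. Moreover $v/2^{v+1}\le1/4$, and $\xi\ge\log\xi+1/4$ for every $\xi>0$. Taking $\xi=z/2^{v+1}$ we get $\tau\ge\log z-1$. The excess is thus at most $z-\log z+1\le c^*-\log c^*+1$, because $z-\log z$ is non-decreasing on the positive integers. Finally, the ratio is at most
\[
2-\frac{\tau}{z}\le2-\frac{\max\{1/2,\ \log z-1\}}{z},
\]
which is $2-\Omega((\log k)/k)$ since $z\le k$.
\qed\end{proof}

\section{Conclusions}
\label{sec:concl}

Unless $\P=\NP$, the constant in the $2$-approximation of~\cite{BGLP} cannot be lowered on unipolar graphs or on weakly chordal graphs, although \CN{} is polynomial on both classes. Under rETH, the largest amount by which a polynomial-time algorithm can always beat $2c^*$ on unipolar graphs lies between $\log c^*-1$ and $\log^5c^*$.

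Some questions remain. We have not determined the exact exponent of the logarithm, and we do not know whether a logarithmic saving is possible on all perfect graphs. The graphs of Theorem~\ref{thm:eth} may have size quasi-polynomial in $k$, so that theorem does not exclude a ratio $2-n^{-\alpha}$ for a small constant $\alpha>0$. The proof of Theorem~\ref{thm:np} would exclude it if Theorem~\ref{thm:dfkrs} held with polynomially small $\delta$. It would also be interesting to settle the approximability of \CS{} on other perfect classes, such as cocomparability graphs.

\end{document}
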